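# On the Value of Separation in Gaussian Mixtures with Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax Wasserstein risk for the mixing measure of a Gaussian location mixture when the number of components $k$ and the dimension $d$ grow with the sample size $n$. For bounded means, $k\ge\log^2 n$ and $kd\le n^{1/4}$, the risk without any separation is of order

$$1\wedge\Big\{\min(d,\log k)\,\frac{\log\log n}{\log n}\Big\}.$$

Maximum likelihood attains this rate, even when the number of components is heavily over-specified. In high dimension, uniformly consistent estimation is therefore possible exactly when $\log k=o(\log n/\log\log n)$, whereas the known dimension-free bound requires $k=O(\log n/\log\log n)$. We then show that a minimum separation does not improve the rate at all until it reaches an explicit threshold. Above a constant multiple of that threshold, the risk is polynomially small. The proofs rest on a dimension-free Hellinger–Wasserstein inequality and on moment-matching measures carried by many lattices through a common point.

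## 1 Introduction

A finite Gaussian mixture describes a population made of unobserved groups, each normally distributed about its own mean. The observations $X_1,\dots,X_n\in\mathbb R^d$ are independent with density

$$p_{G_*}(x)=\sum_{j=1}^k\pi_j^*\,\phi(x-\theta_j^*),\qquad G_*=\sum_{j=1}^k\pi_j^*\delta_{\theta_j^*}.$$

Here $\phi$ is the standard normal density, and the means lie in the centered ball $\Theta$ of radius $R$. The object of interest is the mixing measure $G_*$.

**Density estimation and parameter estimation.** The density can be estimated in Hellinger distance $d_H$ at a nearly parametric rate. Following X. Nguyen [13], this is converted into a rate for $G_*$ by bounding a Wasserstein distance in terms of $d_H$.

For fixed $k$, the minimax rate in $W_1$ is $n^{-1/(4k-2)}$ on the line [8, 19] and $(d/n)^{1/4}+n^{-1/(4k-2)}$ in general [5]. The upper bound of Doss, Wu, Yang and Zhou [5] contains the term $k^5n^{-1/(4k-2)}$, so it gives no information once $k$ exceeds a multiple of $\log n/\log\log n$.

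Larger $k$ has been studied in low dimension. On the line, the rate for unrestricted $k$ is $\log\log n/\log n$ [19]; see also [14]. Logarithmic deconvolution rates are known in every fixed dimension [2, 13].

**The roles of separation and the number of components.** H. Nguyen, Le, Rinaldo and Ho [12] ask how the minimum distance $\Delta$ between the means enters the Hellinger–Wasserstein inequality. For single-cluster, multi-cluster and unstructured configurations they obtain the factors $\Delta^{2k-1}$, $\Delta^{2s_{\max}-1}$ and $\Delta^{4k-3}$, where $s_{\max}$ is the size of the largest cluster. Their rates pass continuously from the pointwise to the uniform regime as $\Delta$ decreases, with constants that depend on $k$. Subsequent papers treat location-scale mixtures [20] and estimation of the number of components [6].

A separate literature asks when polynomially many observations suffice to recover every mean. The critical separation is $\sqrt{\log k}$ in high dimension [16] and about $d/\sqrt{\log k}$ in low dimension [15]. These results do not give the Wasserstein risk when the components are too numerous and too close to be resolved.

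**Goal of the article and contributions.** We ask how well $G_*$ can be estimated in that situation, and how much separation is needed to do better. Put

$$m_n=\frac{\log n}{\log(2+R^{-2}\log n)},\qquad d_1=\min\{d,\log k\},\qquad \varepsilon_n=\frac{R\,d_1}{m_n}.$$

Up to constants, $m_n$ is the number of moments of $G_*$ that the data reveal. When $d_1\le m_n$, put also

$$d_2=\min\Big\{d,\ \frac{\log k}{\log(2m_n/d_1)}\Big\},\qquad \Delta_n=\frac{R\,d_2}{m_n}.$$

Under the assumptions of Section 2, we prove the following with universal constants.

- *Separation-free regime.* The minimax risk is of order $\varepsilon_n$ in both $W_1$ and $W_2$. The maximum likelihood estimator (MLE) attains it without knowing $k$. This is the main result.
- *Plateau regime.* For every $\Delta\le c\Delta_n$, the minimax risk over $\Delta$-separated mixtures is still of order $\varepsilon_n$. This remains true if all weights are at least $1/(2k)$.
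- *Resolved regime.* For $\Delta\ge C\Delta_n$ the risk is polynomially small, so the plateau ends where stated.

| Setting ($R$ fixed) | Minimax risk in $W_1$ | Source |
|---|---|---|
| $k$ fixed | $(d/n)^{1/4}+n^{-1/(4k-2)}$ | [5] |
| $d=1$, $k$ unrestricted | $\log\log n/\log n$ | [19] |
| $k\ge\log^2n$, $0\le\Delta\le c\Delta_n$ | $\min(d,\log k)\log\log n/\log n$ | Corollaries 1, 2 |
| $k\ge\log^2n$, $\Delta\ge C\Delta_n$ | at most $n^{-1/10}$ | Corollary 3 |

The upper bound uses a polynomial partition of unity whose coefficients do not grow with the dimension. The lower bound uses a configuration that is high-dimensional near one point and low-dimensional elsewhere.

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. Vectors carry the Euclidean norm and tensors the Frobenius norm. The closed unit ball is $\mathbb B$, and $d_H^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$.

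Let $\mathcal G_k(\Delta)$ be the set of probability measures on $\Theta$ with at most $k$ atoms, at mutual distances at least $\Delta$. Write $\mathcal G_k=\mathcal G_k(0)$. The MLE $\widehat G_n$ maximizes the likelihood over $\mathcal G_K$. The model is exact-specified if $K=k$ and over-specified if $K>k$.

The images of $G,G_*$ under $\theta\mapsto\theta/R$ are $\mu,\mu_*$. For a polynomial $P(x)=\sum_j\langle P_j,x^{\otimes j}\rangle$ with symmetric tensors $P_j$, and for a signed measure $\nu$, define

$$[P]=\sum_j\|P_j\|,\qquad \|\nu\|_{(m)}=\max_{0\le j\le m}\Big\|\int x^{\otimes j}\,d\nu\Big\|,\qquad \kappa(m)=(2+m/R^2)^m .$$

The first two quantities are dual norms in degree at most $m$. We have $[PP']\le[P][P']$ and $[\|x\|^2]=\sqrt d$. If $\deg P\le m$, its Hessian has norm at most $m^2[P]$ on $\mathbb B$. Both $e^{Cm}$ and $\kappa(Cm)$ are bounded by a universal power of $\kappa(m)$.

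**Assumptions.** Assumption (A.1) holds throughout. The others are used only where stated.

*(A.1) The common covariance is the identity, and $R\ge1$.*

*(A.2) The sample size exceeds a universal constant, $R^2\le\log n$, $k\le K$, and $Kd\le n^{1/4}$.*

*(A.3) $k\ge\log^2n$ and $d_1\le m_n$.*

We begin with a standard density bound [18], with the dependence on $K$ made explicit.

**Proposition 1.** *Under (A.2), for every $G_*\in\mathcal G_k$, with probability at least $1-1/n$,*
$$d_H^2(p_{\widehat G_n},p_{G_*})\le CKd\log n/n .$$

The next lemma is a dimension-free form of [12, Lemma 2], in the spirit of the moment comparisons in [5].

**Lemma 1.** *For all probability measures $G,G_*$ on $\Theta$,*
$$\|\mu-\mu_*\|_{(m)}\le3\kappa(m)\,d_H(p_G,p_{G_*}).$$

Radial polynomials are expensive in high dimension, because $[\|x\|^{2a}]$ is of order $d^{a/2}$ for fixed $a$. On a finite set this cost can be avoided.

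**Lemma 2.** *Let $Z\subset\mathbb R^d$ have at most $k$ points, and let $\|z\|\le2$. Let $\omega$ be a univariate polynomial of degree at most $b$, where $b\ge1$, with $|\omega|\le2$ on $[0,4]$. There is a polynomial $P$ with*
$$\deg P\le2b,\qquad [P]\le\sqrt k\,C^b,\qquad P(x)=\omega(\|x-z\|^2)\ \text{ for all }x\in Z.$$

The last lemma turns an approximate partition of unity into a coupling. Its hypotheses do not involve the competing measure $\mu$, which is why over-specification will be harmless.

**Lemma 3.** *For each atom $x$ of $\mu_*$, let $\psi_x$ be a real unit vector in $L^2(\mathbb R^d)$. Let $\eta:\mathbb R^d\to\mathbb B$ be measurable, and put*
$$\mathcal E=\iint\psi_x(y)^2\,\|x-\eta(y)\|^2\,dy\,d\mu_*(x).$$
*Let $(\Psi_y)_{y\in\mathbb R^d}$ be a measurable family of real polynomials of degree at most $b$. Suppose that $b,M\ge1\ge\delta$ and*
$$\int[\Psi_y]^2dy\le M^2,\qquad \int\big(\Psi_y(x)-\psi_x(y)\big)^2dy\le\delta^2\ \text{ for each atom }x .$$
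*Then every probability measure $\mu$ on $\mathbb B$ satisfies, with $\gamma=\|\mu-\mu_*\|_{(4b)}$,*
$$W_2^2(\mu,\mu_*)\le C\big(\mathcal E+\delta+M^2\sqrt\gamma+M^2\sqrt d\,\gamma\big).$$

The lemmas are proved in Appendix A.1 and the proposition in Appendix C.

## 3 Separation-free Setting

### 3.1 Hellinger Lower Bound

Let $\theta\sim G_*$ and $Y\sim N(0,I_d)$ be independent. The Bayes denoising error of $G_*$ at precision $t$ is

$$\operatorname{mmse}(G_*,t)=\mathbb E\big\|\theta-\mathbb E[\theta\mid\theta+Y/\sqrt t]\big\|^2 .$$

**Theorem 1.** *There is a universal $C$ with the following property. Let $G_*\in\mathcal G_k$, let $G$ be any probability measure on $\Theta$, and let $m\ge2$. Suppose that $\sqrt d\,d_H(p_G,p_{G_*})\le\kappa(m)^{-C}$.*

*(a) (Uniform bound)*
$$W_2(G,G_*)\le CR\,\frac{\min\{d,\log(km)\}}{m}.$$

*(b) (Configuration-dependent bound) If $m\ge\log k$, then*
$$W_2^2(G,G_*)\le C\operatorname{mmse}\Big(G_*,\frac{m^2}{R^2\log(km)}\Big)+\frac{CR^2}{(km)^2}.$$

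The proof is in Appendix A.2. Neither bound involves a minimum separation, a minimum weight, or the number of atoms of $G$. In part (b), clusters and unequal weights enter through the denoising error.

### 3.2 Minimax Rate

The following construction shows that Theorem 1 is sharp. It has two dimension parameters: $q$ governs the Wasserstein distance and $r$ governs the separation.

**Theorem 2.** *Let $1\le r\le q\le d/4$ and $m\ge Cq$ be integers. There are probability measures $G,G'$ with a common support $Z\subset\Theta$ such that:*

*(a) $|Z|\le C^q(Cm/r)^r$, and all weights are at least $1/(2|Z|)$;*

*(b) distinct points of $Z$ are at distance at least $cRr/m$;*

*(c) $G$ and $G'$ have the same moments of all orders up to $m$;*

*(d) $W_1(G,G')\ge cRq/m$.*

The proof is in Appendix A.3. The two theorems give our main result.

**Corollary 1.** *Assume (A.2).*

*(a) (Rate of the MLE) For every $G_*\in\mathcal G_k$,*
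$$\mathbb E\,W_2(\widehat G_n,G_*)\le CR\,\frac{\min\{d,\log(k\log n)\}}{m_n}.$$

*(b) (Minimax rate) If (A.3) also holds, then*
$$c\,\varepsilon_n\le\inf_{\widetilde G_n}\sup_{G_*\in\mathcal G_k}\mathbb E\,W_1(\widetilde G_n,G_*)\le\sup_{G_*\in\mathcal G_k}\mathbb E\,W_2(\widehat G_n,G_*)\le C\varepsilon_n .$$

**Remark 1.** (1) If $d_1>m_n$, restricting the means to a subspace of dimension $\lfloor m_n\rfloor$ shows that the risk is of order $R$. Hence, for fixed $R$ and under (A.2), uniformly consistent estimation is possible if and only if
$$\min(d,\log k)=o(\log n/\log\log n).$$

(2) The rate depends on the true number of components $k$, not on the fitted number $K$.

(3) For $R=\sqrt{\log n}$, the rate is $\min(d,\log k)/\sqrt{\log n}$. This makes the dependence on $d$ and $k$ explicit in the familiar Gaussian deconvolution rate [2].

## 4 Separated Setting

### 4.1 Plateau Regime

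The measures in Theorem 2 are themselves separated, so the lower bound survives a separation assumption.

**Corollary 2.** *Assume (A.2) and (A.3). For every $0\le\Delta\le c\Delta_n$, Corollary 1(b) holds with $\mathcal G_k(\Delta)$ in place of $\mathcal G_k$. It also holds if the weights are further required to be at least $1/(2k)$.*

### 4.2 Resolved Regime

To show that the range in Corollary 2 is the right one, we use an inequality of the form studied in [12], with explicit dependence on $k$.

**Theorem 3.** *Let $G_*\in\mathcal G_k(\Delta)$ with $0<\Delta\le2R$, and put*
$$A=\frac{2R}{\Delta},\qquad m=A\min\Big\{d,\ 1+\frac{\log k}{\log 2A}\Big\}.$$
*For every probability measure $G$ on $\Theta$,*
$$d_H(p_G,p_{G_*})\ge\frac{\kappa(m)^{-C}}{R^2\sqrt d}\,W_2^2(G,G_*).$$

**Corollary 3.** *Assume (A.2) and (A.3). If $C\Delta_n\le\Delta\le2R$, then $\mathbb E\,W_2(\widehat G_n,G_*)\le n^{-1/10}$ for every $G_*\in\mathcal G_k(\Delta)$.*

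Theorem 3 is proved in Appendix A.4 and the three corollaries in Appendix A.5.

**Remark 2.** (1) With many components, the passage between the uniform and pointwise regimes is abrupt. Multiplying $\Delta$ by a universal constant changes the risk from logarithmic to polynomial in $n$.

(2) Suppose that $d\ge\log k$ and $\log k\le\sqrt{m_n}$. Then $\varepsilon_n/\Delta_n\asymp\log\log n$. At the end of the plateau, the unavoidable error therefore exceeds the separation by an unbounded factor.

(3) Theorem 3 is intended for $k$ much larger than $R/\Delta$. For fixed $k$ and $\Delta\to0$, the bounds of [12] are stronger.

## 5 Proof Sketches

**Theorem 1.** Observing an atom of $G_*$ in Gaussian noise of precision $T/R^2$ locates it within about $R\sqrt{\log k/T}$. On the atoms, the square root of the noise density can be approximated by a polynomial of degree about $\sqrt{T\log k}$. Lemma 2 keeps its coefficients small. Squaring gives a nonnegative approximate partition of unity, and Lemma 3 turns this into a coupling. In low dimension we use a band-limited kernel instead, as in [13]. This gives the rate $d/m$ of the multivariate Jackson theorem [11].

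**Theorem 2.** A bounded polynomial of degree $m$ is close to its Taylor polynomial of degree $q$ within distance $cq/m$ of the origin. For this to hold at a given point, boundedness is needed only on a lattice in an $r$-dimensional subspace containing that point. We choose $C^q$ such points, each with its own lattice. Their Taylor polynomials cancel by a dimension count, a device that also underlies the lower bounds in [1, 15, 16]. The lattices absorb the Taylor remainders.

**Theorem 3.** Given Lagrange polynomials of degree $Cm$, we use variance and mass test functions as in [12]. To construct the Lagrange polynomials, we reweight the atoms so that they appear low-dimensional around one of them. The use of polynomials to confine $k$ points to a low-dimensional set is in the spirit of [4]. Our argument borrows from Demailly's mass concentration method [3] and Minty's parametrization of monotone maps [10].

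## 6 Discussion

For mixtures with at least $\log^2n$ components, the Wasserstein risk behaves as if the dimension were $\min(d,\log k)$. Separation has no effect on its order until the components can be resolved.

Several questions remain open. For growing $k<\log^2n$, Corollary 1(a) holds, but we do not determine the exact order of the risk. We locate the end of the plateau only up to constants, and the exponent $1/10$ is not optimized. We also make no claim about the cost of computing the MLE.

## Appendix A. Proofs

### A.1 Preliminary Results

*Proof of Lemma 1.* For a symmetric tensor $T$ of order $j\le m$, let $H_T(x)=\mathbb E\langle T,(x+iY)^{\otimes j}\rangle$ be the associated Hermite polynomial. It satisfies
$$\mathbb EH_T(\theta+Y)=\langle T,\theta^{\otimes j}\rangle,\qquad \mathbb EH_T(Y)^2=j!\,\|T\|^2 .$$
Moreover $H_T(\theta+y)=\sum_l\binom jlH_{T_l}(y)$, where $T_l$ is the contraction of $T$ with $\theta^{\otimes(j-l)}$. For $\|T\|=1$ and $\theta\in\Theta$, it follows that $\mathbb EH_T(\theta+Y)^2\le(R+\sqrt m)^{2j}$. By Cauchy–Schwarz,
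$$\Big|\int H_T\,(p_G-p_{G_*})\Big|\le2\sqrt2\,(R+\sqrt m)^j\,d_H(p_G,p_{G_*}).$$
Divide by $R^j$ and use $1+\sqrt m/R\le2+m/R^2$. ∎

*Proof of Lemma 2.* Let $\Pi_a$ be the orthogonal projection onto the span of $\{x^{\otimes a}:x\in Z\}$. Its Frobenius norm is at most $\sqrt k$. Hence $S_a(x)=\langle x^{\otimes a},\Pi_ax^{\otimes a}\rangle$ has $[S_a]\le\sqrt k$, and it equals $\|x\|^{2a}$ on $Z$.

Expand $\omega(\|x\|^2-2\langle x,z\rangle+\|z\|^2)$ in the products $\|x\|^{2a}\langle x,z\rangle^l$, and replace each $\|x\|^{2a}$ by $S_a$. Each term contains only one factor $S_a$. If $\omega(u)=\sum\omega_ju^j$, the resulting polynomial has norm at most $\sqrt k\sum|\omega_j|9^j$. Expanding $\omega$ in Chebyshev polynomials on $[0,4]$ bounds this sum by $C^b$. ∎

*Proof of Lemma 3.* Define the polynomials
$$S(x)=\int\Psi_y(x)^2dy,\qquad V(x)=\int\Psi_y(x)^2\|x-\eta(y)\|^2dy .$$
Both $(1-S)^2$ and $V$ have degree at most $4b$, and
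$$[(1-S)^2]\le4M^4,\qquad [V]\le M^2(\sqrt d+3).$$
On the atoms of $\mu_*$ we have $|1-S|\le3\delta$. Also $\int Vd\mu_*\le2\mathcal E+8\delta^2$. Therefore, for both $\mu'=\mu$ and $\mu'=\mu_*$,
$$\int|1-S|\,d\mu'\le3\delta+2M^2\sqrt\gamma,\qquad \int V d\mu'\le2\mathcal E+8\delta^2+4M^2\sqrt d\,\gamma. \tag{1}$$

Consider the Markov kernel
$$\mathsf K(x,dy)=\frac{\Psi_y(x)^2\,dy}{\max\{S(x),1\}}+(1-S(x))_+\,\delta_0(dy).$$
It couples $\mu'$ with the push-forward $\eta_\#(\mu'\mathsf K)$ at quadratic cost at most $\int(V+4|1-S|)\,d\mu'$.

The signed measure $\mathsf K(x,dy)-\Psi_y(x)^2dy$ has total variation norm $|1-S(x)|$. Moreover
$$\int\Big|\int\Psi_y^2\,d(\mu-\mu_*)\Big|\,dy\le M^2\gamma .$$
Since $\mathbb B$ has diameter $2$, these two facts give
$$W_2^2\big(\eta_\#(\mu\mathsf K),\eta_\#(\mu_*\mathsf K)\big)\le2M^2\gamma+2\int|1-S|\,d(\mu+\mu_*).$$
The triangle inequality and (1) finish the proof. ∎

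### A.2 Proof of Theorem 1

We apply Lemma 3 twice, each time with $b\le Cm$, $M\le e^{Cm}$ and $\delta\ge e^{-Cm}$. If the constant in the hypothesis is large enough, Lemma 1 makes both terms involving $\gamma$ at most $\delta$. Each application then gives
$$W_2^2(G,G_*)\le CR^2(\mathcal E+\delta). \tag{2}$$

*Step 1 – The bound in terms of the dimension.* Let $b=\lceil m\rceil$ and $a=b/(6\sqrt d)$. Let $\chi$ be the real unit vector in $L^2(\mathbb R^d)$ whose Fourier transform is a positive multiple of $\prod_i\cos(\pi\xi_i/2a)$ on $[-a,a]^d$ and vanishes elsewhere. Its spectrum lies in the ball of radius $b/6$. By Plancherel's identity,
$$\int\|y\|^2\chi(y)^2dy=\frac{\pi^2d}{4a^2}=\frac{9\pi^2d^2}{b^2}.$$
Take $\psi_x(y)=\chi(y-x)$, and let $\eta$ be the nearest-point projection onto $\mathbb B$. Then $\mathcal E\le9\pi^2d^2/b^2$.

Let $\Psi_y$ be the Taylor polynomial of degree $b$ at the origin of $x\mapsto\chi(y-x)$. By Plancherel's identity again, for $x\in\mathbb B$ the error in $L^2(dy)$ is at most
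$$\frac{(b/6)^{b+1}}{(b+1)!}\le2^{-b}=:\delta .$$
The same identity allows $M=\sum_j(b/6)^j/j!=e^{b/6}$. Thus (2) gives $W_2(G,G_*)\le CRd/m$.

*Step 2 – A polynomial version of the Gaussian channel.* Assume $m\ge\log k$. Let $z_j$ denote the atoms of $\mu_*$, and put
$$T=\frac{m^2}{\log(km)},\qquad\delta=(km)^{-2}.$$
Let $\psi_j$ be the square root of the $N(z_j,I_d/T)$ density, and let $\eta$ be the posterior mean under the prior $\mu_*$. Then $\eta$ takes values in $\mathbb B$, and $R^2\mathcal E=\operatorname{mmse}(G_*,T/R^2)$. The Gram matrix of the $\psi_j$ is $\Gamma_{jl}=\exp(-T\|z_j-z_l\|^2/8)$.

For $L\ge1$, the function $e^{-u}$ can be approximated on $[0,U]$ with uniform error $e^{-L}$ by a polynomial of degree $O(\sqrt{L\max\{U,L\}})$ [17, Theorem 4.1]. Since $\log(km)\le2m$, there is a polynomial $\omega$ of degree at most $Cm$ with
$$|\omega(u)-e^{-Tu/8}|\le\delta^2/\sqrt k\qquad(0\le u\le4).$$
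Lemma 2 provides polynomials $P_l$ of degree at most $Cm$ and norm at most $e^{Cm}$ that agree with $\omega(\|x-z_l\|^2)$ on the atoms. Set
$$\Psi_y(x)=\sum_{j,l}\psi_j(y)\,\big((\Gamma+\delta^2I)^{-1}\big)_{jl}\,P_l(x).$$

The vector $(P_l(z_i))_l$ equals $\Gamma e_i+v_i$, where $e_i$ is a coordinate vector and $\|v_i\|\le\delta^2$. The matrix $\Gamma^{1/2}(\Gamma+\delta^2I)^{-1}$ has operator norm at most $1/(2\delta)$. Hence the $L^2(dy)$ distance between $\Psi_y(z_i)$ and $\psi_i(y)$ is
$$\big\|\Gamma^{1/2}(\Gamma+\delta^2I)^{-1}(v_i-\delta^2e_i)\big\|\le\delta .$$
The same operator bound gives
$$\Big(\int[\Psi_y]^2dy\Big)^{1/2}\le\frac1{2\delta}\sum_l[P_l]\le e^{Cm}.$$
Now (2) proves part (b).

*Step 3 – Conclusion.* The I-MMSE identity [7] states that
$$\int_0^t\operatorname{mmse}(G_*,s)\,ds=2I(\theta;\theta+Y/\sqrt t).$$
The mutual information is at most $\log k$, and the integrand is nonincreasing. Thus $\operatorname{mmse}(G_*,t)\le2\log k/t$, and part (b) gives $W_2(G,G_*)\le CR\log(km)/m$. When $m<\log k$, this bound follows from $W_2\le2R$. Together with Step 1, this proves part (a). ∎

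### A.3 Proof of Theorem 2

We work in the unit ball and dilate by $R$ at the end.

*Step 1 – A lattice with a sparse dual.* By the Conway–Thompson theorem [9, Chapter II, Theorem 9.5], for every $r$ there is a self-dual lattice in $\mathbb R^r$ whose nonzero vectors have length at least $c_0\sqrt r$.

Put $c_1=\min\{1,c_0^2/4\}$. Rescale this lattice to a lattice $\Lambda$ whose shortest nonzero vector has length $\lambda\le c_1r/m$, where $\lambda$ will be fixed in Step 3. Then $\Lambda$ has covolume at most $(\lambda/(c_0\sqrt r))^r$. The nonzero vectors of $2\pi\Lambda^*$ have length at least $2\pi c_0^2r/\lambda>22m$.

*Step 2 – A sampling inequality.* Write $s(x)=\sin\|x\|/\|x\|$. Let $P$ be a real polynomial of degree at most $m$ on $\mathbb R^r$, and set
$$f(x)=P(x)\,s(2x)^{5m},\qquad S=\sup_{\mathbb R^r}|f|,\qquad S_0=\max_{\Lambda\cap\mathbb B}|P|.$$
We claim that $S\le C^rS_0$, uniformly in $\lambda$.

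Fix $x_0$ and let $F(x)=f(x)\,s(m(x-x_0)/r)^r$. By the Paley–Wiener theorem, $F$ has spectrum in the ball $B(11m)$. It decays at least as fast as $\|x\|^{-4m}$. Poisson summation applied to $F^2$ gives $\int F^2=\operatorname{covol}(\Lambda)\sum_\Lambda F^2$. Fourier inversion and Cauchy–Schwarz then give
$$f(x_0)^2\le\frac{\operatorname{vol}B(11m)}{(2\pi)^r}\int F^2\le\Big(\frac{C\lambda m}{r}\Big)^r\,\sup_\Lambda f^2\,\sum_{x\in\Lambda}s\Big(\frac{m(x-x_0)}r\Big)^{2r}.$$
For $L\ge1$, a ball of radius $Lr/m$ contains at most $(3Lr/(m\lambda))^r$ lattice points. Summing over dyadic shells bounds the last sum by $(Cr/(m\lambda))^r$. Therefore
$$S\le C^r\sup_\Lambda|f|. \tag{3}$$

For $\|x\|\le1/2$ we have $s(2x)\ge0.8$, and so $|P(x)|\le0.8^{-5m}S$. For $\|x\|\ge1$, Chebyshev's growth bound on the line through $0$ and $x$ yields
$$|f(x)|\le(4\|x\|)^m(1.6\|x\|)^{-5m}S\le2^{-m}S.$$
Thus (3) implies $S\le C^r\max\{S_0,2^{-m}S\}$. Since $m\ge Cq\ge Cr$ with a large constant, the claim follows.

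*Step 3 – The Taylor remainder is a small measure.* Let $v$ be a unit vector. The function $\zeta\mapsto f(\zeta v)$ is entire of exponential type $10m$ and bounded by $S$ on the real line. Hence $|f(\zeta v)|\le Se^{10m|\zeta|}$. For complex $|\zeta|\le1/2$ we also have $|\sin(2\zeta)/(2\zeta)|\ge e^{-|\zeta|}$. It follows that
$$|P(\zeta v)|\le C^re^{15m|\zeta|}S_0\qquad(|\zeta|\le1/2).$$

Let $T_qP$ be the Taylor polynomial of degree $q$ at the origin, and put $\varrho=c_2q/m$. Apply Cauchy's estimate on the circle $|\zeta|=q/m$. For a small universal $c_2\le c_1$, it gives
$$|P(\varrho v)-T_qP(\varrho v)|\le C^re^{15q}S_0\sum_{j>q}c_2^{\,j}\le S_0/4 .$$

Now fix $\lambda=\varrho/\lceil q/r\rceil$, which lies between $c_2r/(2m)$ and $c_2r/m$. Then $\Lambda$ contains a point $y$ with $\|y\|=\varrho$. By the Hahn–Banach theorem, there is a signed measure $\tau$ on $\Lambda\cap\mathbb B$, of total variation norm at most $1/4$, such that
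$$\int P\,d(\delta_y-\tau)=T_qP(y)\qquad\text{whenever }\deg P\le m. \tag{4}$$

*Step 4 – Many transversal copies.* Let $J=\binom{5q}q+1\le32^q$. We claim that there are linear isometries $\iota_1,\dots,\iota_J:\mathbb R^r\to\mathbb R^{4q}$ with
$$\operatorname{dist}(\iota_ix,\iota_j\mathbb R^r)\ge c_3\|x\|\qquad(i\ne j,\ x\in\mathbb R^r). \tag{5}$$

Choose them independently and uniformly. A uniform unit vector in $\mathbb R^{4q}$ lies within $2c_3$ of a given subspace of dimension at most $q$ with probability at most $(Cc_3)^{3q}$. The unit sphere of $\mathbb R^r$ has a $c_3$-net with at most $(3/c_3)^q$ points. Thus (5) fails with probability at most $J^2(3/c_3)^q(Cc_3)^{3q}$. This is less than one for a small universal $c_3$.

Set $Z=\bigcup_i\iota_i(\Lambda\cap\mathbb B)$ and $y_i=\iota_iy$. Then $|Z|\le J(3/\lambda)^r\le C^q(Cm/r)^r$. By (5), the set $Z$ is $c_3\lambda$-separated and the points $y_i$ are $c_3\varrho$-separated.

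*Step 5 – Conclusion.* Polynomials of degree at most $q$ on $\mathbb R^{4q}$ form a space of dimension $J-1$. Hence there are real numbers $a_i$, with $\sum|a_i|=1$, such that $\sum a_i\delta_{y_i}$ annihilates this space. By (4), the measure
$$\nu=\sum_ia_i\,(\iota_i)_\#(\delta_y-\tau)$$
satisfies $\int P\,d\nu=\sum_ia_iT_qP(y_i)=0$ whenever $\deg P\le m$.

There is a $1$-Lipschitz function $h$ with $|h|\le c_3\varrho/2$ and $h(y_i)=\operatorname{sign}(a_i)\,c_3\varrho/2$. It satisfies
$$\int h\,d\nu\ge\Big(1-\frac14\Big)\frac{c_3\varrho}2 .$$
The positive and negative parts of $\nu$ have a common mass, which is at most $5/8$. After normalization to probability measures, they are therefore at $W_1$ distance at least $3c_3\varrho/8$. Average each with the uniform distribution on $Z$. This halves the distance, preserves the moment identities, and gives the required lower bound on the weights. ∎

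### A.4 Proof of Theorem 3

We may take $k$ to be the actual number of atoms $z_j$ of $\mu_*$. A volume comparison gives $k\le(1+A)^d$, and $\log2A\le A$. Hence $\log k\le m$.

Lemma 4 in Appendix B provides polynomials $\ell_j$, of degree at most $Cm$ and norm at most $e^{Cm}$, with $\ell_j(z_l)=\delta_{jl}$. Let $\rho(x)=\min_j\|x-z_j\|$, and let $(\mathcal V_j)$ be a Voronoi partition of $\mathbb B$. Put $\gamma=\|\mu-\mu_*\|_{(Cm)}$ with $C$ large.

*Step 1 – Bounding the variance.* The polynomial
$$P(x)=\sum_j\ell_j(x)^2\|x-z_j\|^2+\Big(1-\sum_j\ell_j(x)\Big)^2$$
vanishes on the atoms. At every $x$, either $|1-\sum_j\ell_j(x)|\ge1/2$ or some $|\ell_j(x)|\ge1/(2k)$. Since $\rho\le2$ on $\mathbb B$, we have $P\ge\rho^2/(16k^2)$ there. Consequently
$$\int\rho^2d\mu\le e^{Cm}\sqrt d\,\gamma .$$

*Step 2 – Bounding the mass discrepancy.* The polynomial $U_j=3\ell_j^2-2\ell_j^3$ satisfies $U_j(z_l)=\delta_{jl}$ and $\nabla U_j(z_l)=0$. Taylor's formula gives $|U_j-\mathbf 1_{\mathcal V_j}|\le e^{Cm}\rho^2$ on $\mathbb B$. By Step 1,
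$$|\mu(\mathcal V_j)-\pi_j^*|\le e^{Cm}\sqrt d\,\gamma .$$

*Step 3 – Conclusion.* Move each cell to its atom and then redistribute the excess mass. This gives
$$W_2^2(\mu,\mu_*)\le2\int\rho^2d\mu+4\sum_j|\mu(\mathcal V_j)-\pi_j^*|\le e^{Cm}\sqrt d\,\gamma .$$
Lemma 1 completes the proof. ∎

### A.5 Proofs of the Corollaries

*Step 1 – Upper bounds in Corollaries 1 and 2.* By Proposition 1 and (A.2), with probability at least $1-1/n$,
$$\sqrt d\,d_H(p_{\widehat G_n},p_{G_*})\le Cn^{-1/4}\sqrt{\log n}. \tag{6}$$
Since $m_n\le\log n$, we have $\kappa(tm_n)\le n^t$ for $0<t\le1$. Theorem 1 therefore applies with $m=cm_n$. The exceptional event contributes at most $2R/n$ to the risk. Under (A.3), $\log(k\log n)\le2\log k$.

*Step 2 – Two indistinguishable mixtures.* Let $m=\lceil9m_n\rceil$. Suppose that $G$ and $G'$ are supported in $\Theta$ and share their moments up to order $m$. Since $m\ge R^2$,
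$$\|p_G-p_{G'}\|_1^2\le\int\frac{(p_G-p_{G'})^2}{\phi}=\sum_{j>m}\frac{\|\int\theta^{\otimes j}d(G-G')\|^2}{j!}\le4\Big(\frac{eR^2}m\Big)^m .$$
Write $x=R^{-2}\log n\ge1$. Then
$$\frac m{R^2}\ge\frac{9x}{\log(2+x)}\ge3\sqrt{2+x},$$
so the last bound is at most $4n^{-4}$. The two $n$-sample laws are thus at total variation distance at most $1/2$. By Le Cam's two-point lemma, every estimator has risk at least $W_1(G,G')/8$ at $G$ or at $G'$.

*Step 3 – Lower bounds in Corollaries 1 and 2.* Assumption (A.3) gives $1\le d_2\le2d_1$. Fix a small universal $a>0$.

If $d_1<1/a$, take $m+2\le k$ equally spaced points on a diameter of $\Theta$. The $(m+1)$-st finite difference annihilates polynomials of degree at most $m$. Its positive and negative parts have disjoint supports, at distance $2R/(m+1)$. Normalize them and average each with the uniform distribution on these points. Since $d_1$ and $d_2$ are bounded, this gives the required pair.

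Otherwise, apply Theorem 2 with
$$q=\lfloor ad_1\rfloor,\qquad r=\max\{1,\lfloor ad_2/2\rfloor\}.$$
The separation is at least $c\Delta_n$ and the Wasserstein distance is at least $c\varepsilon_n$. It remains to check that $|Z|\le k$.

For small $a$ we have $C^q\le k^{1/4}$. If $r=1$, then $Cm\le k^{3/4}$, because $k\ge\log^2n$. If $r>1$, we use that $t\log(Cm/t)$ is increasing for $t\le m$, together with $\log u\le\sqrt u$, to obtain
$$r\log\frac{Cm}r\le ad_2\log\frac{2m_n}{d_1}+ad_2\log\frac{C'd_1}{ad_2}\le\big(a+\sqrt{2C'a}\big)\log k\le\frac34\log k .$$
In both cases $|Z|\le k$.

*Step 4 – Corollary 3.* Let $C_1\ge2$ and $C_1\Delta_n\le\Delta\le2R$. Apply Theorem 3 at separation $C_1\Delta_n$, so that $A=2m_n/(C_1d_2)\ge1$.

If $d_2=d$, the parameter $m$ of that theorem is at most $2m_n/C_1$. Otherwise
$$\log k=d_2\log(2m_n/d_1)\le d_2\log(2C_1A)\le d_2(1+\log_2C_1)\log2A .$$
In both cases $m\le2m_n(2+\log_2C_1)/C_1$. For large $C_1$, it follows that $\kappa(m)^C\le n^{1/100}$. Theorem 3 and (6) now give
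$$W_2^2(\widehat G_n,G_*)\le Cn^{-0.24}\log^{3/2}n$$
with probability at least $1-1/n$, which implies the claim. ∎

## Appendix B. Test Functions

This appendix constructs the Lagrange polynomials used in Theorem 3.

**Lemma 4.** *Let $z_1,\dots,z_k\in\mathbb B$ have mutual distances at least $\sigma=2/A$, where $A\ge1$. Put $m=A\min\{d,1+\log k/\log2A\}$. There are polynomials $\ell_j$ with*
$$\ell_j(z_l)=\delta_{jl},\qquad\deg\ell_j\le Cm,\qquad[\ell_j]\le e^{Cm}.$$

### B.1 Dimension-reducing Multiplier

For a polynomial $g$ on $\mathbb C^N$ and an integer $s\ge1$, write
$$\|g\|_u^2=\pi^{-N}\int|g(u+\zeta)|^2e^{-\|\zeta\|^2}d\zeta,\qquad E_s(x)=\sum_{j\le s}\frac{x^j}{j!}.$$
The monomials $\zeta^\alpha/\sqrt{\alpha!}$ are orthonormal for $\|\cdot\|_0$. Hence, if $\deg g\le s$,
$$|g(u+\zeta)|^2\le E_s(\|\zeta\|^2)\,\|g\|_u^2,\qquad\|g(\cdot+\zeta)\|_0\le e^{\sqrt s\|\zeta\|}\,\|g\|_0 . \tag{7}$$
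The second bound holds because a unit directional derivative has operator norm $\sqrt s$ on these polynomials.

Below, a dot denotes the real inner product on $\mathbb C^N=\mathbb R^{2N}$, and $B(t)$ is the centered ball of radius $t$.

**Lemma 5.** *Let $s\ge N\ge\log k$ be positive integers, and put $\delta=(N/s)^{1/4}$. Let $u_1=0,u_2,\dots,u_k\in\mathbb C^N$, and let $0\le a_l\le a_1=1$. There exist an index $j$, a convex set $V$, and a polynomial $g$ of degree at most $s$ with $\|g\|_0\le e^{8s}$, such that the numbers $w_l=a_l|g(u_l)|$ satisfy:*

*(i) $w_j=1$, and $w_l\le e^{3N}$ for all $l$;*

*(ii) $w_l\le e^{-N}$ whenever $\beta_l:=(u_l-u_j)/\sqrt N$ lies in $B(1)\setminus V$;*

*(iii) every $2\delta$-separated subset of $V$ has at most $e^{10N}$ points.*

*Proof. Step 1 – A large set of shifts.* Give the polynomials of degree at most $s$ the Hilbert norm $\|g\|^2=\sum_la_l^2\|g\|_{u_l}^2$. Put
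$$\mathsf B(u)=\sup_{\|g\|\le1}|g(u)|^2,\qquad b_l(\zeta)=a_l^2\,\mathsf B(u_l+\zeta)\,e^{-\|\zeta\|^2}.$$
By (7),
$$b_l(\zeta)\le E_s(\|\zeta\|^2)e^{-\|\zeta\|^2}\le\min\{1,\ 2^se^{-\|\zeta\|^2/2}\}.$$
The function $\mathsf B$ is the sum of the squared moduli of an orthonormal basis. Therefore
$$\sum_l\int b_l=\pi^N\binom{s+N}N\ge v:=\operatorname{vol}B(\sqrt s)=\frac{\pi^Ns^N}{N!}\ge\pi^N .$$
Choose $j$ with $\int b_j\ge e^{-N}v$. In particular $a_j>0$.

The region $\|\zeta\|>5\sqrt s$ contributes at most $2^se^{-25s/4}(4\pi)^N\le e^{-N}v/4$ to this integral. The remaining points with $b_j<e^{-6N}$ contribute at most $e^{-6N}25^Nv\le e^{-N}v/4$. Since $b_j\le1$, the compact set
$$\Omega=\{\alpha\in B(5):b_j(\sqrt s\,\alpha)\ge e^{-6N}\}$$
has volume at least $\frac12e^{-N}\operatorname{vol}B(1)$.

*Step 2 – A small convex set.* For $\alpha\in\Omega$, define
$$V(\alpha)=\{\beta\in B(1):(\alpha'-\alpha)\cdot\beta\le8\delta^2\ \text{ for all }\alpha'\in\Omega\}.$$
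If $\beta\in V(\alpha)$ and $\beta'\in V(\alpha')$, then $(\alpha-\alpha')\cdot(\beta-\beta')\ge-16\delta^2$. If in addition $\|\alpha+\beta-\alpha'-\beta'\|\le2\delta$, expanding the square gives $\|\alpha-\alpha'\|\le6\delta$.

Consider the compact set of pairs $(\alpha,\xi)$ with $\alpha\in\Omega$ and $\xi\in V(\alpha)+B(\delta)$. The sum $\alpha+\xi$ lies in $B(7)$ and determines $\alpha$ to within $6\delta$. By Fubini's theorem,
$$\int_\Omega\operatorname{vol}\big(V(\alpha)+B(\delta)\big)\,d\alpha\le\operatorname{vol}B(7)\,\operatorname{vol}B(6\delta).$$
Thus some $\alpha_0\in\Omega$ satisfies
$$\operatorname{vol}\big(V(\alpha_0)+B(\delta)\big)\le2e^N42^{2N}\operatorname{vol}B(\delta)\le e^{10N}\operatorname{vol}B(\delta).$$
The set $V=V(\alpha_0)$ has property (iii).

*Step 3 – The multiplier.* Put $\zeta_0=\sqrt s\,\alpha_0$. Let $g_0$ have unit norm and attain $\mathsf B(u_j+\zeta_0)$, and set
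$$g_1(u)=g_0(u+\zeta_0)\,e^{-\|\zeta_0\|^2/2}.$$
Then $a_l^2|g_1(u_l)|^2\le b_l(\zeta_0)\le1$ for all $l$, and $a_j^2|g_1(u_j)|^2\ge e^{-6N}$. Since $\|g_0\|_0\le1$, the bound (7) gives $\|g_1\|_0\le e^{5s}$.

Write $h=u_l-u_j$, and let $\zeta=\sqrt s\,\alpha$ with $\alpha\in\Omega$. The inequalities $b_l(\zeta-h)\le1$ and $b_j(\zeta_0+h)\le1$ give, respectively,
$$(a_l/a_j)^2\le e^{6N-2\zeta\cdot h+\|h\|^2},\qquad a_j^2|g_1(u_l)|^2\le e^{2\zeta_0\cdot h+\|h\|^2}.$$
If $\beta_l\in B(1)\setminus V$, then $\|h\|^2\le N$, and some $\alpha\in\Omega$ gives $(\zeta-\zeta_0)\cdot h>8N$. Multiplying the two bounds yields $a_l|g_1(u_l)|\le e^{-4N}$. The polynomial $g=g_1/(a_j|g_1(u_j)|)$ has all the stated properties. ∎

### B.2 Lagrange Polynomials

*Proof of Lemma 4.* The case $k=1$ is trivial, so let $k\ge2$. As in Appendix A.4, $\log k\le m$. By the Hahn–Banach theorem, it suffices to show that every real measure $\nu=\sum c_l\delta_{z_l}$ satisfies
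$$\|\nu\|_{(Cm)}\ge e^{-Cm}\max_l|c_l|. \tag{8}$$
Normalize and relabel so that $\max|c_l|=|c_1|=1$. Translation by a vector in $\mathbb B$ changes $\|\nu\|_{(j)}$ by a factor of at most $2^j$. We may therefore assume that $z_1=0$ and that the points have diameter at most $2$.

*Step 1 – Extracting a coefficient under a growth condition.* Let $\nu'=\sum c_l'\delta_{z_l}$ be a complex measure. Suppose that, for some index $i$ and integer $Q\ge1$,
$$|c_i'|\ge1,\qquad\sum_{\|z_l-z_i\|\le L\sigma}|c_l'|\le(2L)^Q|c_i'|\quad\text{for all }L\ge1. \tag{9}$$
Put $b=\lceil8A\rceil$, and define the Fejér polynomial $F$ of degree $b-1$ by
$$F(4\sin^2\vartheta)=\Big(\frac{\sin b\vartheta}{b\sin\vartheta}\Big)^2 .$$
Then $F(0)=1$, and $0\le F(t^2)\le\min\{1,(\sigma/(8t))^2\}$ for $0<t\le2$. Summing over dyadic shells gives
$$\sum_{l\ne i}|c_l'|\,F(\|z_l-z_i\|^2)^Q\le|c_i'|\sum_{t\ge0}(4\cdot2^t)^Q(8\cdot2^t)^{-2Q}\le|c_i'|/8 .$$
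Apply Lemma 2 to $F^Q$. With $m_1=2bQ$, we obtain
$$\|\nu'\|_{(m_1)}\ge k^{-1/2}C^{-m_1}. \tag{10}$$

By a volume comparison, $\nu$ itself satisfies (9) with $i=1$ and $Q=2d$. This proves (8) when $m=Ad$. From now on, assume that $m=A(1+\log k/\log2A)$.

*Step 2 – Random projection.* Set
$$N=\lceil C\log k\rceil,\qquad H=2A^{1/16},\qquad s=\lceil N(16H^2)^4\rceil,$$
$$q=1+\frac N{\log H},\qquad Q=\lceil57q\rceil,\qquad m_1=2bQ .$$
Then $m_1\le Cm$. Since $s\le C\sqrt A\log k$, we also have $s\log2A\le Cm$.

Let $\Phi$ be an $N\times d$ matrix of independent circular complex Gaussians with variance $1/N$. Put $u(x)=\sqrt N\,\Phi x/(2H\sigma)$. Wick's formula gives
$$\mathbb E\langle u(x),u(x')\rangle^j=\frac{N(N+1)\cdots(N+j-1)}{(2H\sigma)^{2j}}\,\langle x,x'\rangle^j .$$
For $j\le s$, the coefficient is at most $(sA^2)^j$. Consider the nonnegative random variable
$$\Xi=\sum_{t=0}^{m_1}\iint E_s\big(\langle u(x),u(x')\rangle\big)\,\langle x,x'\rangle^t\,d\nu(x)\,d\nu(x').$$
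Its mean is at most $(m_1+1)A^{2s}e^s\|\nu\|_{(m_1+s)}^2$.

By Markov's inequality and the chi-squared tail bound behind the Johnson–Lindenstrauss lemma, we can fix $\Phi$ with two properties: $\Xi\le2\,\mathbb E\Xi$, and $\Phi$ changes every distance $\|z_l-z_{l'}\|$ by a factor between $1/2$ and $2$.

Apply Lemma 5 with $u_l=u(z_l)$ and $a_l=|c_l|$, and set $\nu'=(g\circ u)\,\nu$. Its coefficients have moduli $w_l$. Cauchy–Schwarz in the monomial basis gives
$$\|\nu'\|_{(m_1)}\le\|g\|_0\sqrt\Xi\le e^{Cm}\|\nu\|_{(m_1+s)}. \tag{11}$$
In view of (10) and (11), it remains to verify (9) for $\nu'$.

*Step 3 – Counting points in the convex set.* The points $\beta_l$ are $\epsilon$-separated, where $\epsilon=1/(4H)$. Fix $L\ge1$, and suppose that $M\ge1$ of the points $z_l$ lie in a ball of radius $L\sigma$ and have $\beta_l\in V$. The corresponding points $\beta_l$ have diameter at most $8L\epsilon$.

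Put $t=1/(32L)$ and $h=1+\lfloor\log H/\log(32L)\rfloor$. Fix one of these $M$ points and call it $\beta$. By convexity, $V$ contains the $M^h$ combinations
$$(1-t)\sum_{a=0}^{h-1}t^a\beta_{l_a}+t^h\beta .$$
Two sequences that first differ at position $a$ give points at distance at least
$$(1-t)t^a\epsilon-8L\epsilon\,t^{a+1}\ge\frac{t^{h-1}\epsilon}2\ge\frac1{8H^2}\ge2\delta .$$
Property (iii) therefore gives $M^h\le e^{10N}$, and so
$$M\le(32L)^{10q}\le(2L)^{50q}. \tag{12}$$

*Step 4 – Recentering.* Choose $i$ to maximize $w_l(1+\|z_l-z_j\|/\sigma)^{-6q}$ over $l$. By (i), $w_i\ge1$ and
$$(1+\|z_i-z_j\|/\sigma)^{6q}\le e^{3N}\le H^{3q}.$$
Thus $\|z_i-z_j\|\le H\sigma/2$. Maximality and the triangle inequality also give, for all $l$,
$$w_l\le(1+\|z_l-z_i\|/\sigma)^{6q}\,w_i .$$

Suppose first that $1\le L\le H/2$. Every $z_l$ within $L\sigma$ of $z_i$ then has $\beta_l\in B(1)$. By (ii), those with $\beta_l\notin V$ have total weight at most $ke^{-N}\le w_i$. By (12), the others have total weight at most $(2L)^{56q}w_i$.

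If $L>H/2$, then $k\le e^N\le(2L)^q$, so the total weight within $L\sigma$ of $z_i$ is at most $(2L)^{7q}w_i$. In both cases (9) holds. This proves (8). ∎

## Appendix C. Density Estimation Rate

*Proof of Proposition 1.* Let $\eta=c/(Kdn^2)$. If $\|\theta-\theta'\|\le\eta$, then
$$\|x-\theta\|^2\ge\frac{\|x-\theta'\|^2}{1+\eta}-\eta .$$
Thus $\phi(x-\theta)$ is at most $e^{\eta/2}(1+\eta)^{d/2}$ times the $N(\theta',(1+\eta)I_d)$ density.

Round the means to an $\eta$-net of $\Theta$, and round the weights up to multiples of $\eta$. Under (A.2), this produces a family of at most $\exp(CKd\log n)$ functions such that every $p_G$ with $G\in\mathcal G_K$ is dominated by a member $\bar p$ with $\int\bar p\le1+n^{-2}$.

If such a $\bar p$ dominates some $p_G$ with $d_H(p_G,p_{G_*})>t$, then
$$\int\sqrt{\bar p\,p_{G_*}}\le1-t^2+\Big(\int(\bar p-p_G)\Big)^{1/2}\le1-t^2+\frac1n .$$
By Markov's inequality, the event $\prod_i\bar p(X_i)\ge\prod_ip_{G_*}(X_i)$ has probability at most $e^{1-nt^2}$. One of these events occurs whenever $d_H(p_{\widehat G_n},p_{G_*})>t$. A union bound with $t^2=CKd\log n/n$ completes the proof. ∎
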